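# Transporting the Memory of Error Feedback: $\varepsilon^{-7/4}$ Communication Rounds under Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback allows distributed optimization to use biased compressors. Recent momentum variants lower its sample complexity, but the known nonconvex guarantees still require order $\varepsilon^{-2}$ or more communication rounds to reach gradient norm $\varepsilon$. We improve this exponent when every client function has an $L$-Lipschitz gradient and an $L_h$-Lipschitz Hessian. Our method extrapolates the error feedback memory along the trajectory and uses $\alpha$-contractive compression in both directions.

With exact gradients, tuned parameters and small $\varepsilon$, it needs $\mathcal O(\Delta L^{1/2}L_h^{1/4}\alpha^{-1}\varepsilon^{-7/4})$ rounds, where $\Delta$ is the initial gap. We prove a matching lower bound for zero-respecting methods with $n\ge2$ clients and worst-case compressors.

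With bounded-variance oracles and mini-batches, the round bound grows by at most a factor $\log(2+n)$, which becomes a constant as $\varepsilon\to0$. At the same time, each client uses $\mathcal O(\varepsilon^{-7/2}/n)$ samples with implicit gradient transport, or $\mathcal O(\varepsilon^{-3}/n)$ with variance-reduced or Hessian-corrected momentum. If a few scalars accompany each message, these exponents are attained with a schedule that uses the horizon but no problem parameter.

## 1 Introduction

In distributed training, $n$ clients minimize the average of their losses by exchanging vectors with a server. These exchanges often cost more than the computation, so the vectors are compressed. Biased compressors such as Top-K are used together with error feedback (EF), which keeps a memory of what has been transmitted (Seide et al., 2014).

For smooth nonconvex functions, EF21 (Richtárik et al., 2021) finds a point with gradient norm $\varepsilon$ in $\mathcal O(\alpha^{-1}\varepsilon^{-2})$ rounds, where $\alpha$ measures the quality of the compressor. If only the gradients are Lipschitz, zero-respecting methods cannot do better (Huang et al., 2022).

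Sadiev et al. (2025) combined EF21 with normalized steps and five kinds of momentum, using stepsizes that require no problem parameter. Under Lipschitz Hessians they obtain $\tilde{\mathcal O}(\varepsilon^{-7/2})$ iterations with implicit gradient transport (IGT) and $\tilde{\mathcal O}(\varepsilon^{-3})$ with Hessian correction. These gains come from estimating the gradient with fewer samples. Their bounds retain a compression error proportional to the stepsize, which limits the analysis to $\varepsilon^{-2}$ rounds even without noise. We therefore ask:

> *Can second-order smoothness also reduce the communication of error feedback, and by how much?*

On one machine, Lipschitz Hessians permit $\varepsilon^{-7/4}$ gradient evaluations, using steps of length about $\varepsilon^{3/4}$. Over such a step a client's gradient can change by much more than $\varepsilon$. EF21 predicts that nothing changes, so its compression error can overwhelm the signal.

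Our remedy is to apply the idea of transport to the *memory*. We predict each client's next momentum from its last three transmitted values. The prediction error then depends on how sharply the trajectory turns, and the analysis of normalized momentum supplies a term that pays for turning.

## 2 Contributions

- **Accelerated error feedback.** Algorithm 1 uses one linear prediction both as the compression shift and as the search direction. With exact gradients, a fixed relative accuracy per transmission suffices, however small $\varepsilon$ is.
- **Tight round complexity.** For Lipschitz gradients and Hessians, exact oracles, $n\ge2$ and small $\varepsilon$, zero-respecting methods need $\Theta(\Delta L^{1/2}L_h^{1/4}\alpha^{-1}\varepsilon^{-7/4})$ rounds in the worst case over compressors (Theorems 3 and 5). The lower bound allows unlimited local gradients and Hessian-vector products.
- **No trade-off with samples.** Under bounded variance, mini-batch versions keep the sample exponents of Sadiev et al. (2025) and gain linear speedup in $n$ in the leading term. The round bound grows by at most $\log(2+n)$ (Theorem 3).
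- **Parameter-agnostic acceleration.** Given the horizon and a few scalars per message, the same exponents hold without knowledge of $L$, $L_h$, $\Delta$, $\alpha$ or the noise levels (Theorem 2).

**Table 1.** Leading terms as $\varepsilon\to0$. **LH**: assumes Lipschitz Hessians. **PA**: parameter-agnostic. Samples are counted per client.

| Method | LH | PA | Rounds | Samples |
|---|---|---|---|---|
| EF21, exact gradients | no | no | $\mathcal O(\varepsilon^{-2}/\alpha)$ | – |
| Normalized EF21-IGT (Sadiev et al.) | yes | yes | $\tilde{\mathcal O}(\varepsilon^{-7/2})$ | $\tilde{\mathcal O}(\varepsilon^{-7/2})$ |
| Normalized EF21-HM, RHM, MVR (Sadiev et al.) | HM only | yes | $\tilde{\mathcal O}(\varepsilon^{-3})$ | $\tilde{\mathcal O}(\varepsilon^{-3})$ |
| **Algorithm 1, IGT** | yes | yes | $\mathcal O(\varepsilon^{-7/4}/\alpha)$ | $\mathcal O(\varepsilon^{-7/2}/n)$ |
| **Algorithm 1, MVR or RHM** | yes | yes | $\mathcal O(\varepsilon^{-7/4}/\alpha)$ | $\mathcal O(\varepsilon^{-3}/n)$ |
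| **Lower bound, zero-respecting** | yes | – | $\Omega(\varepsilon^{-7/4}/\alpha)$ | – |

## 3 Related Work

**Error feedback.** Fatkhullin et al. (2023) introduced EF21 on the momentum vector. We take repeated compression of a residual from NEOLITHIC (Huang et al., 2022). Accelerated EF has been studied for convex problems (He et al., 2023; Gao et al., 2025), and Berg Thomsen et al. (2026) give tight analyses of classical schemes. We know of no earlier nonconvex guarantee with $o(\varepsilon^{-2})$ rounds for general contractive compressors.

A natural alternative to our method is to refine every EF21 transmission to error $\varepsilon$ and run a known accelerated method on top. That route asks for relative accuracy about $\varepsilon^{1/4}$, and hence an extra factor $\log(1/\varepsilon)$. Our predictor removes this factor.

**Predictive compression.** Linear prediction is classical in signal coding, and Adikari and Draper (2021) applied it to momentum SGD. Tang et al. (2021) feed back two past errors in variance-reduced methods. Our contribution is the predictor (1), its double use, and the resulting complexity.

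**Nonconvex acceleration.** The exponent $7/4$ goes back to Agarwal et al. (2017) and Carmon et al. (2017, 2018). Li and Lin (2022) removed logarithmic factors. Our outer iteration belongs to the online-to-nonconvex framework of Cutkosky et al. (2023), in the discounted form with averaged output of Ahn and Cutkosky (2024). The closest uncompressed method is that of Patitucci et al. (2025), which uses midpoint gradients and optimism to obtain $\mathcal O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$ oracle calls. Single-machine lower bounds of order $\varepsilon^{-7/4}$ are due to Zhou (2026) and, for randomized methods, Zhang et al. (2026).

**Stochastic momentum.** We use IGT (Arnold et al., 2019; Cutkosky and Mehta, 2020), momentum variance reduction (MVR; Cutkosky and Orabona, 2019), and randomized Hessian momentum (RHM; Salehkaleybar et al., 2022) as gradient estimators.

**Parameter-agnostic algorithms.** Normalization removes problem constants from stepsizes (Hübler et al., 2024; Sadiev et al., 2025). Marumo and Takeda (2024) give a parameter-free accelerated method on one machine. Our threshold rule follows the idea of AdaHedge (de Rooij et al., 2014).

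## 4 Preliminaries

### 4.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a tuple $y=(y_1,\dots,y_n)$ of vectors, let
$$\bar y=\tfrac1n\sum_i y_i,\qquad |y|=\Big(\tfrac1n\sum_i\|y_i\|^2\Big)^{1/2},$$
so that $\|\bar y\|\le|y|$. The second difference of a sequence is $\mathrm D^2y^t=y^t-2y^{t-1}+y^{t-2}$. In theorem statements, $C$, $c$ and $\mathcal O(\cdot)$ involve only absolute constants.

### 4.2 Problem Formulation

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from $x^0$. Only client $i$ has access to $f_i$. In one **round**, either each client sends one compressed vector to the server, or the server broadcasts one compressed vector. A message may also carry a constant number of scalars; Proposition 4 removes them.

We set $G^2=\frac1n\sum_i\|\nabla f_i(x^0)\|^2$. No similarity between clients is assumed.

### 4.3 Assumptions

**Assumption 1.** For some $\alpha\in(0,1]$, every use of a compressor satisfies $\mathbb E\|\mathcal C(y)-y\|^2\le(1-\alpha)\|y\|^2$, conditionally on the past. Different nodes may use different or dependent compressors.

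**Assumption 2.** We have $f(x^0)-\inf f\le\Delta$. Each $f_i$ has an $L$-Lipschitz gradient and an $L_h$-Lipschitz Hessian, with $L,L_h>0$.

**Assumption 3.** Samples are independent across calls and clients. The stochastic gradient $\nabla f_i(x;\xi)$ is unbiased with variance at most $\sigma_g^2$. In addition:

- for MVR, $\nabla f_i(x;\xi)-\nabla f_i(y;\xi)$ has variance at most $L_{\rm ms}^2\|x-y\|^2$;
- for RHM, $\nabla^2f_i(x;\xi)$ is unbiased and $\mathbb E\|\nabla^2f_i(x;\xi)-\nabla^2f_i(x)\|^2\le\sigma_h^2$.

## 5 EF21 with Transported Memory

**Transmission.** The routine $\mathrm{Send}(y;\theta)$ starts from $c_i=0$. In each round, client $i$ transmits $\mathcal C(y_i-c_i)$ and adds it to $c_i$. The routine returns $c$ once $|y-c|\le\theta|y|$. Clients attach the norms needed for this test. The server broadcasts a single vector in the same way.

**Prediction.** For a momentum parameter $\eta\in(0,1]$, define
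$$\mathrm Py^t=(3-\eta)\,y^{t-1}-(3-2\eta)\,y^{t-2}+(1-\eta)\,y^{t-3}.\tag{1}$$
If $v^t=(1-\eta)v^{t-1}+\eta u^t$ for all $t$, then expanding gives
$$v^t-\mathrm Pv^t=\mathrm D^2\big(v^t-(1-\eta)v^{t-1}\big)=\eta\,\mathrm D^2u^t.\tag{2}$$
Thus $\mathrm P$ predicts the momentum exactly when the gradients vary linearly in time.

> **Algorithm 1: EF21 with transported memory**
>
> **Input:** $x^0$, stepsize $\gamma>0$, momentum $\eta\in(0,1]$, horizon $T$, tolerance $\theta=\frac1{30}(1+n\eta)^{-1/2}$.
>
> **Initialization.** Client $i$ estimates $\nabla f_i(x^0)$ by $u_i^0$. Set $g^0=\mathrm{Send}(u^0;\theta e^{-T})$ on the uplink and $h^0=\mathrm{Send}(\bar g^0;\theta e^{-T})$ on the downlink. For $t\le0$, set $u^t=v^t=u^0$, $g^t=g^0$, $h^t=h^0$, $w^t=\hat w^t=x^0$ and $s^t=0$. Set $\tau_1=\Gamma_1=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Every node computes $p^t=\mathrm Ph^t$ and, with the convention $0/0=0$,
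> $$s^t=\frac{p^t}{\max\{\|p^t\|,\tau_t\}},\qquad x^t=x^{t-1}-\gamma s^t,\qquad w^t=\frac{x^{t-1}+x^t}2.$$
> It also updates $\hat w^t=(1-\eta)\hat w^{t-1}+\eta w^t$.
> 2. Client $i$ estimates $\nabla f_i(w^t)$ by $u_i^t$ and sets $v_i^t=(1-\eta)v_i^{t-1}+\eta u_i^t$.
> 3. Uplink: $g^t=\mathrm Pg^t+\mathrm{Send}(v^t-\mathrm Pg^t;\theta)$. The server needs only $\bar g^t$ and the scalar $|v^t-g^t|$.
> 4. The server sets $a_t=\|s^t-s^{t-1}\|$ and $b_t=\|\bar g^t-p^t\|+|v^t-g^t|$. For $t\ge2$ it updates
> $$\Gamma_t=\Gamma_{t-1}+b_{t-1}a_t-\tfrac12\tau_{t-1}a_t^2.$$
> It then sets $\tau_{t+1}=\max\{\tau_t,\Gamma_t/(\eta T)\}$.
> 5. Downlink: $h^t=p^t+\mathrm{Send}(\bar g^t-p^t;\theta)$, together with $\tau_{t+1}$.
>
> **Output:** $\hat x$, chosen uniformly from $\hat w^1,\dots,\hat w^T$.

The threshold $\tau_t$ starts at zero, which gives a purely normalized step. It rises only when prediction errors are too large to be paid for by turning.

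**Gradient estimators.** Let $u_i^0$ average $B_0$ stochastic gradients at $x^0$. Let $\widehat\nabla f_i$ average $B$ fresh stochastic gradients. Fix $\kappa\in(0,1]$ and write $\delta^t=w^t-w^{t-1}$.

- **IGT:** $u_i^t=(1-\kappa)u_i^{t-1}+\kappa\,\widehat\nabla f_i\big(w^t+\frac{1-\kappa}\kappa\delta^t\big)$.
- **MVR and RHM:** $u_i^t=(1-\kappa)(u_i^{t-1}+X_i^t)+\kappa\,\widehat\nabla f_i(w^t)$, where $X_i^t$ averages $B$ further independent corrections.
  - For MVR, a correction is $\nabla f_i(w^t;\xi)-\nabla f_i(w^{t-1};\xi)$.
  - For RHM, it is $\nabla^2f_i(w^{t-1}+q\delta^t;\xi)\,\delta^t$, with a fresh uniform $q\in[0,1]$ for each sample and client.

Let $e_i^t=u_i^t-\nabla f_i(w^t)$. An estimator has **accuracy $\zeta$** if, for all $t\le T$,
$$\mathbb E\|\bar e^t\|^2\le\zeta^2\qquad\text{and}\qquad\mathbb E|e^t|^2\le n\zeta^2.$$

## 6 Convergence Theorems

**General guarantee.** The first theorem covers any estimator and any stepsize.

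**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\eta T\ge1$, and let the estimator have accuracy $\zeta$. Then Algorithm 1 satisfies*
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\gamma T}+\frac{\|\nabla f(x^0)\|}{\eta T}+C\Big(L\gamma\eta+\frac{L_h\gamma^2}{\eta^2}+\zeta+Ge^{-T}\Big).\tag{3}$$
*It uses $\mathcal O(\alpha^{-1}T\log(2+n\eta))$ rounds in expectation. If $\zeta=0$, one may take $\theta=1/30$, and the round bound becomes $\mathcal O(T/\alpha)$.*

The gain lies in the term $L\gamma\eta$. The usual analysis of normalized EF21 has a term of order $L\gamma$ in its place.

**Parameter-agnostic rates.**

**Theorem 2.** *Let Assumptions 1–3 hold. Fix any $\gamma_0>0$ and $T\ge1$, and set*
$$\gamma=\gamma_0T^{-3/7},\qquad\eta=T^{-1/7},\qquad B_0=\lceil T^{8/7}/n\rceil.$$
*For IGT use $\kappa=T^{-1/7}$ and $B=\lceil T/n\rceil$. For MVR and RHM use $\kappa=T^{-3/7}$ and $B=\lceil T^{5/7}/n\rceil$. Then*
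$$\mathbb E\|\nabla f(\hat x)\|=\mathcal O\left(\frac{\Delta/\gamma_0+\gamma_0(L+\sigma')+\gamma_0^2L_h+\sigma_g}{T^{4/7}}+\frac{G}{T^{6/7}}\right),$$
*where $\sigma'=0$, $L_{\rm ms}$ and $\sigma_h$ for IGT, MVR and RHM, respectively.*

*The expected number of rounds is $\mathcal O(\alpha^{-1}T\log(2+nT^{-1/7}))$. Each client uses $\mathcal O(T+T^2/n)$ samples with IGT and $\mathcal O(T+T^{12/7}/n)$ with MVR or RHM.*

For large $T$, the rate after $R$ rounds is thus $(\alpha R)^{-4/7}$, compared with $R^{-2/7}$ and $R^{-1/3}$ in Sadiev et al. (2025). In terms of the total number of samples, the exponents remain $2/7$ and $1/3$.

**Tuned complexity.** Define
$$T_\varepsilon=\Delta L^{1/2}L_h^{1/4}\varepsilon^{-7/4},\qquad\varepsilon_0=\min\{L^2/L_h,\ \Delta L_h/L\}.$$

**Theorem 3.** *Let Assumptions 1–3 hold, let $\varepsilon\le\varepsilon_0$, and suppose $G\le\varepsilon e^{T_\varepsilon}$. Set*
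$$\eta=(L_h\varepsilon/L^2)^{1/4},\qquad\gamma=\varepsilon/(L\eta),\qquad T=\lceil T_\varepsilon\rceil.$$
*With exact gradients and $\theta=1/30$, Algorithm 1 gives $\mathbb E\|\nabla f(\hat x)\|\le C\varepsilon$ in $\mathcal O(T_\varepsilon/\alpha)$ expected rounds.*

*With stochastic oracles and suitable $\kappa,B,B_0$, it gives the same accuracy in $\mathcal O(\alpha^{-1}T_\varepsilon\log(2+n\eta))$ expected rounds. The number of samples per client is*
$$\mathcal O\Big(T_\varepsilon+\frac{\Delta L_h^{1/2}\sigma_g^2}{n\varepsilon^{7/2}}\Big)\ \text{ for IGT},\qquad
\mathcal O\Big(T_\varepsilon+\frac{\sigma_g^2}{n\varepsilon^2}+\frac{\Delta\sigma_g\sigma_c}{n\varepsilon^3}\Big)\ \text{ for MVR and RHM}.$$
*Here $\sigma_c=L_{\rm ms}$ for MVR and $\sigma_c=\sigma_h+L_h\gamma$ for RHM.*

The logarithm is bounded by a constant once $\varepsilon\le L^2/(L_hn^4)$.

For fixed positive noise levels and small $\varepsilon$, Arjevani et al. (2020) prove two sample lower bounds for zero-respecting methods. These methods need $\Omega(\Delta L_h^{1/2}\sigma_g^2\varepsilon^{-7/2})$ stochastic gradients, or $\Omega(\Delta\sigma_g\sigma_h\varepsilon^{-3})$ samples if stochastic Hessians are available. Giving every client the same function divides these bounds by $n$. The leading sample terms for IGT and RHM are therefore optimal in that class.

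The scalars serve only to avoid knowing the parameters.

**Proposition 4.** *In the setting of Theorem 1, assume $\eta^2T\ge1$. Run each call $\mathrm{Send}(\cdot\,;\theta')$ for exactly $\lceil2\alpha^{-1}\log(1/\theta')\rceil$ rounds. Replace the adaptive threshold by a constant*
$$\tau\ge6\big(L\gamma\eta+L_h\gamma^2+9\zeta+Ge^{-T}\big).$$
*Then (3) holds with an extra term $\tau$. In particular, Theorem 3 holds with no scalar messages and a deterministic number of rounds.*

**Lower bound.** We use the algorithm class of Huang et al. (2022), with unlimited local work. Let $x^0=0$. In a **zero-respecting** method, each node has a set of known coordinates, initially empty.

- A client may compute any number of exact gradients $\nabla f_i(x)$ and products $\nabla^2f_i(x)s$, with $x$ and $s$ supported on its known coordinates. It learns the supports of the answers.
- Vectors given to a compressor must be supported on the sender's known coordinates. Receivers learn the supports of the vectors they receive.
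- Scalars are free. The output must be supported on coordinates known to some node.

Algorithm 1 belongs to this class.

**Theorem 5.** *Let $n\ge2$, $\alpha\in(0,1]$ and $\varepsilon\le c\,\varepsilon_0$. There are a dimension, functions satisfying Assumption 2 with $G=8\varepsilon$, and compressors satisfying Assumption 1, with the following property. Every zero-respecting method with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ uses $\Omega(T_\varepsilon/\alpha)$ rounds in expectation. This holds even if the downlink is uncompressed.*

## 7 Conclusion

Lipschitz Hessians reduce the round complexity of error feedback from $\varepsilon^{-2}/\alpha$ to $\varepsilon^{-7/4}/\alpha$. For small $\varepsilon$, this is tight for zero-respecting methods and worst-case compressors. The improvement is compatible with fast sample rates and with parameter-agnostic stepsizes.

**Limitations and future work.** Unlike the methods of Sadiev et al. (2025), ours uses growing mini-batches and a known horizon. Theorem 2 gives the right exponents without tuning, but not the tuned dependence on the constants. The factor $1/\alpha$ is a worst-case statement and may be pessimistic for particular compressors. We report no experiments.

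---

# Supplementary Materials

## A Key Inequalities

**Lemma 1.** *For $\theta\in(0,1)$, $\mathrm{Send}(y;\theta)$ uses at most $(2+2\log(1/\theta))/\alpha$ rounds in expectation. If it is run for exactly $m_0=\lceil2\alpha^{-1}\log(1/\theta)\rceil$ rounds, then $\mathbb E|y-c|^2\le\theta^2|y|^2$.*

*Proof.* After $m$ rounds without stopping, Assumption 1 gives $\mathbb E|y-c|^2\le(1-\alpha)^m|y|^2$. This proves the second claim. By Markov's inequality, for $m\ge m_0$ the routine lasts more than $m$ rounds with probability at most $(1-\alpha)^{m-m_0}$. Its expected length is therefore at most $m_0+1/\alpha$. ∎

**Lemma 2.** *Let $F$ have an $L$-Lipschitz gradient and an $L_h$-Lipschitz Hessian. Then:*

*(a)* $\big|F(w+\frac s2)-F(w-\frac s2)-\langle\nabla F(w),s\rangle\big|\le L_h\|s\|^3/24$.

*(b)* $\|\nabla F(w')-2\nabla F(w)+\nabla F(w'')\|\le L\|w'-2w+w''\|+\frac{L_h}2\big(\|w'-w\|^2+\|w''-w\|^2\big)$.

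*(c) If $\hat w=\sum_j\pi_jw_j$ is a convex combination and $w$ is any point, then*
$$\Big\|\sum_j\pi_j\nabla F(w_j)-\nabla F(\hat w)\Big\|\le\frac{L_h}2\sum_j\pi_j\|w_j-w\|^2.$$

*Proof.* For (a), expand $F$ to second order at $w$; the quadratic terms cancel. For (b), expand $\nabla F$ to first order at $w$. For (c), expand $\nabla F$ at $\hat w$; the linear terms cancel, and $\hat w$ minimizes $w\mapsto\sum_j\pi_j\|w_j-w\|^2$. ∎

## B Proof of Theorem 1

Write $\beta=1-\eta$ and $\Lambda=L\gamma\eta$. We have $\|s^t\|\le1$ and $a_t\le2$, and we set $a_0=0$. For all $t\ge1$,
$$\|w^t-w^{t-1}\|\le\gamma,\qquad\mathrm D^2w^t=-\tfrac\gamma2(s^t-s^{t-2}).$$
The recursion for $v^t$ also holds for $t\le0$, so (2) applies for all $t\ge1$. All inequalities in Sections B.1–B.4 hold along every sample path.

### B.1 Deriving the descent inequality

Lemma 2(a) gives
$$f(x^t)-f(x^{t-1})\le-\gamma\langle\nabla f(w^t),s^t\rangle+L_h\gamma^3/24.$$
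Summing over $t$ yields
$$\frac1T\sum_{t=1}^T\langle\bar u^t,s^t\rangle\le\frac\Delta{\gamma T}+\frac{L_h\gamma^2}{24}+\frac1T\sum_{t=1}^T\|\bar e^t\|.\tag{4}$$

### B.2 Error bound I: the prediction error

Define the residuals
$$r^t=v^t-g^t,\qquad\tilde r^t=\bar g^t-h^t,\qquad\mu_t=|r^t|+\|\tilde r^t\|.$$
By (2) and linearity of $\mathrm P$,
$$v_i^t-\mathrm Pg_i^t=\eta\,\mathrm D^2u_i^t+\mathrm Pr_i^t,\qquad\bar v^t-p^t=\eta\,\mathrm D^2\bar u^t+\mathrm P\bar r^t+\mathrm P\tilde r^t.\tag{5}$$
By Lemma 2(b),
$$\|\mathrm D^2\nabla f_i(w^t)\|\le\tfrac{L\gamma}2(a_t+a_{t-1})+L_h\gamma^2.$$

For $t\ge1$, set
$$N_t=L_h\gamma^2+\|\mathrm D^2\bar e^t\|+30\theta\,|\mathrm D^2e^t|,\qquad z_t=\tfrac\Lambda2(a_t+a_{t-1})+\eta N_t,$$
$$y_t=z_t+3\mu_{t-1}+3\mu_{t-2}+\mu_{t-3}.$$
For $t\le0$, set $y_t=y_0=14\mu_0$.

Since $\theta\le1/30$, equation (5) and the stopping rule of Send give, for $t\ge1$,
$$\|\bar v^t-p^t\|\le y_t,\qquad|r^t|\le\tfrac1{30}y_t,\qquad\|\tilde r^t\|\le\tfrac1{30}\|\bar g^t-p^t\|\le\tfrac{31}{900}y_t.\tag{6}$$
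Hence $\mu_t\le y_t/14$, and
$$\|\bar v^t-p^t\|\le b_t\le\tfrac87y_t,\qquad y_t\le z_t+\tfrac1{14}(3y_{t-1}+3y_{t-2}+y_{t-3}).\tag{7}$$

Introduce the random quantities
$$\mathcal N=\Big(\frac\eta T\sum_{t=1}^TN_t^2\Big)^{1/2},\qquad\mathcal E=\Lambda+\mathcal N+y_0,\qquad Y=\max_{t\le T}y_t.$$
We have $z_t\le2\Lambda+\sqrt{\eta T}\,\mathcal N$, and (7) gives $Y\le\max\{y_0,2\max_tz_t\}$. Since $\eta T\ge1$,
$$Y\le4\sqrt{\eta T}\,\mathcal E.\tag{8}$$

For an integer interval $I\subseteq[1,T]$, let $\|\cdot\|_I$ be the $\ell_2$ norm of a sequence on $I$. Shifting $I$ back by at most three places increases $\|y\|_I$ by at most $\sqrt3\,Y$. So (7) gives
$$\|y\|_I\le\|z\|_I+\tfrac12\big(\|y\|_I+\sqrt3\,Y\big).$$
Also $\|z\|_I\le\Lambda(\|a\|_I+1)+\sqrt{\eta T}\,\mathcal N$. Together with (8), this yields
$$\|y\|_I\le2\Lambda\|a\|_I+10\sqrt{\eta T}\,\mathcal E.\tag{9}$$
Taking $I=[1,T]$ and using the Cauchy–Schwarz inequality,
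$$\frac1T\sum_{t=1}^Ty_t\le14\,\mathcal E.\tag{10}$$

### B.3 Error bound II: the threshold

We claim that
$$\Gamma_t\le50\,\eta T\mathcal E\quad(1\le t\le T),\qquad\text{and hence}\qquad\tau_T\le50\,\mathcal E.\tag{11}$$

Write $\psi_t=b_{t-1}a_t-\frac12\tau_{t-1}a_t^2$ for $t\ge2$, and set $\psi_1=\Gamma_0=0$. Let $k$ be the largest index in $[1,T]$ with $\tau_k\le22\,\mathcal E$. It exists because $\tau_1=0$. We split the sum $\Gamma_t$ into three parts.

*Before $k$.* For $t\le k-1$, the update rule gives $\Gamma_t\le\eta T\tau_k\le22\,\eta T\mathcal E$.

*The next two terms.* By (7) and (8), every $\psi_t$ satisfies $\psi_t\le\frac{16}7Y\le10\,\eta T\mathcal E$. We use this for $t=k$ and $t=k+1$.

*The remaining terms.* Let $I=[k+2,t]$ with $t\le T$, and let $A=\|a\|_I$. For $l\in I$ we have $\tau_{l-1}>22\,\mathcal E$. Applying (9) to the shifted interval $I-1$ gives
$$\|y\|_{I-1}\le2\mathcal EA+14\sqrt{\eta T}\,\mathcal E.$$
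Therefore
$$\sum_{l\in I}\psi_l\le\tfrac87\|y\|_{I-1}A-11\,\mathcal EA^2\le16\sqrt{\eta T}\,\mathcal EA-8\,\mathcal EA^2\le8\,\eta T\mathcal E.$$

Adding the three parts proves (11).

### B.4 Bounding the Lyapunov function

Define
$$W_t=\langle\bar v^t,s^t\rangle-\tfrac{\tau_t}2\|s^t\|^2.$$
The direction $s^t$ maximizes the $\tau_t$-strongly concave function $s\mapsto\langle p^t,s\rangle-\frac{\tau_t}2\|s\|^2$ over the unit ball. The maximum is at least $\|p^t\|-\tau_t/2$. By (6),
$$W_t\ge\|\bar v^t\|-2y_t-\tau_t/2.\tag{12}$$

For $t\ge2$, apply strong concavity at time $t-1$ to the point $s^t$:
$$\langle\bar v^{t-1},s^t\rangle-\tfrac{\tau_{t-1}}2\|s^t\|^2\le W_{t-1}+\langle\bar v^{t-1}-p^{t-1},s^t-s^{t-1}\rangle-\tfrac{\tau_{t-1}}2a_t^2\le W_{t-1}+\psi_t.$$
Since $\eta\bar u^t=\bar v^t-\beta\bar v^{t-1}$ and $\tau_t\ge\tau_{t-1}$, it follows that
$$\eta\langle\bar u^t,s^t\rangle\ge W_t-\beta W_{t-1}-\beta\psi_t.$$
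For $t=1$ we have $\eta\langle\bar u^1,s^1\rangle\ge W_1-\|\bar v^0\|$. Summing gives
$$\eta\sum_{t=1}^T\langle\bar u^t,s^t\rangle\ge\eta\sum_{t=1}^TW_t+\beta W_T-\|\bar v^0\|-\beta\Gamma_T.$$

Now insert (12) and use $\eta T\ge1$:
$$\frac1T\sum_{t=1}^T\|\bar v^t\|\le\frac1T\sum_{t=1}^T\langle\bar u^t,s^t\rangle+\frac2T\sum_{t=1}^Ty_t+\tau_T+\frac{\|\bar v^0\|+2y_T+\beta\Gamma_T}{\eta T}.\tag{13}$$
By (8), (10) and (11),
$$\frac1T\sum_{t=1}^T\|\bar v^t\|\le\frac1T\sum_{t=1}^T\langle\bar u^t,s^t\rangle+\frac{\|\bar v^0\|}{\eta T}+136\,\mathcal E.\tag{14}$$

### B.5 Deriving the convergence rate

Write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. The choice of $\theta$ gives $30\theta\sqrt n\le\eta^{-1/2}$. The accuracy of the estimator then gives
$$\|N_t\|_{L^2}\le L_h\gamma^2+4\zeta+4\zeta\eta^{-1/2},\qquad\text{so}\qquad\|\mathcal N\|_{L^2}\le L_h\gamma^2+8\zeta.$$

The initialization gives $\mu_0\le\frac{61}{30}\theta e^{-T}|u^0|$, so $y_0\le30\theta e^{-T}|u^0|$. Since $\eta^{-1/2}\le\sqrt T\le e^T$, we obtain $\|y_0\|_{L^2}\le Ge^{-T}+\zeta$. Thus
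$$\Lambda+\|\mathcal N\|_{L^2}+\|y_0\|_{L^2}\le\mathcal E_*:=L\gamma\eta+L_h\gamma^2+9\zeta+Ge^{-T}.\tag{15}$$
If $\zeta=0$, this calculation needs only $\theta\le1/30$.

With weights $\pi_j=\eta\beta^j$ for $j\ge0$, we have
$$\hat w^t=\sum_j\pi_jw^{t-j},\qquad\bar v^t=\sum_j\pi_j\bar u^{t-j}.$$
Moreover, $\|w^{t-j}-w^t\|\le j\gamma$ and $\sum_j\pi_jj^2\le2/\eta^2$. Lemma 2(c) gives
$$\mathbb E\|\nabla f(\hat w^t)\|\le\mathbb E\|\bar v^t\|+\zeta+L_h\gamma^2/\eta^2.\tag{16}$$

Combining (4), (14), (15), (16) and $\mathbb E\|\bar v^0\|\le\|\nabla f(x^0)\|+\zeta$ proves (3).

The algorithm makes $2T$ calls to Send with tolerance $\theta$ and two with tolerance $\theta e^{-T}$. Lemma 1 gives the round bound. ∎

### B.6 Proof of Proposition 4

Keep the definitions of Section B.2. The inequality $\|\bar v^t-p^t\|\le y_t$ still holds on every path. By Lemma 1, the residual bounds in (6) and the bound on $y_0$ now hold in $L^2$. In particular, $\|\mu_t\|_{L^2}\le\|y_t\|_{L^2}/14$, and (15) remains valid.

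Let $\|y\|_*^2=\mathbb E\sum_{t=1}^Ty_t^2$ and $A^2=\mathbb E\sum_{t=2}^Ta_t^2$. Minkowski's inequality gives
$$\|y\|_*\le\Lambda(A+1)+\sqrt{\eta T}\,\|\mathcal N\|_{L^2}+\tfrac12\|y\|_*+\|y_0\|_{L^2}.$$
Hence
$$\|y\|_*\le2\mathcal E_*A+2\sqrt{\eta T}\,\mathcal E_*\le6\sqrt T\,\mathcal E_*.$$

The derivation of (13) applies with constant $\tau$ and with $\Gamma_T=\sum_{t=2}^T(y_{t-1}a_t-\frac\tau2a_t^2)$. Since $\tau\ge6\mathcal E_*$,
$$\mathbb E\Gamma_T\le\|y\|_*A-3\mathcal E_*A^2\le\eta T\mathcal E_*.$$
We also have $\frac1T\sum_t\mathbb Ey_t\le6\mathcal E_*$. Since $\eta^2T\ge1$, we have $\mathbb Ey_T\le6\eta T\mathcal E_*$. Taking expectations in (13) and using (4) and (16) proves the bound.

For the parameters of Theorem 3, Section C.3 shows that $\eta^3T\ge1$ and $\mathcal E_*=\mathcal O(\varepsilon)$. One can therefore take $\tau=C\varepsilon$. ∎

## C Momentum Variants

### C.1 Accuracy of the estimators

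**Lemma 3.** *Under Assumptions 2 and 3, IGT has accuracy*
$$\zeta=\frac{L_h\gamma^2}{2\kappa^2}+\sigma_g\sqrt{\frac1{nB_0}+\frac\kappa{nB}}.$$
*With $\sigma_c$ as in Theorem 3, MVR and RHM have accuracy $\zeta$ given by*
$$\zeta^2=\frac{\sigma_g^2}{nB_0}+\frac{\kappa\sigma_g^2+(1-\kappa)\sigma_c^2\gamma^2/\kappa}{nB}.$$

*Proof.* In each case,
$$e_i^t=(1-\kappa)e_i^{t-1}+R_i^t+M_i^t.$$
Here $R_i^t$ is a bias. The terms $M_i^t$ have conditional mean zero and are conditionally independent across clients.

For IGT, $w^t$ is the convex combination of $w^{t-1}$ and the query point with weights $1-\kappa$ and $\kappa$. Lemma 2(c) gives $\|R_i^t\|\le L_h\gamma^2/(2\kappa)$. The conditional variance of $M_i^t$ is at most $V=\kappa^2\sigma_g^2/B$.

For MVR and RHM, each correction has mean $\nabla f_i(w^t)-\nabla f_i(w^{t-1})$, so $R_i^t=0$. Its variance is at most $L_{\rm ms}^2\gamma^2$ for MVR and $\sigma_h^2\gamma^2+L_h^2\gamma^4$ for RHM. So the conditional variance of $M_i^t$ is at most
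$$V=\big(\kappa^2\sigma_g^2+(1-\kappa)^2\sigma_c^2\gamma^2\big)/B.$$

Unroll the recursion. The accumulated bias is at most $1/\kappa$ times the one-step bound. The accumulated noise, including the initial error, has second moment at most $\sigma_g^2/B_0+V/\kappa$ for each client. For the average over clients, this second moment is divided by $n$. ∎

### C.2 Proof of Theorem 2

Substituting the stated parameters in Lemma 3 gives, in all three cases,
$$\zeta=\mathcal O\big((\gamma_0^2L_h+\sigma_g+\gamma_0\sigma')T^{-4/7}\big).$$
In (3), the terms $\Delta/(\gamma T)$, $L\gamma\eta$ and $L_h\gamma^2/\eta^2$ equal $T^{-4/7}$ times $\Delta/\gamma_0$, $\gamma_0L$ and $\gamma_0^2L_h$, respectively. The terms $\|\nabla f(x^0)\|/(\eta T)$ and $Ge^{-T}$ are each at most $GT^{-6/7}$. Each client uses $\mathcal O(B_0+TB)$ samples. ∎

### C.3 Proof of Theorem 3

The condition $\varepsilon\le\varepsilon_0$ gives $\eta\le1$ and
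$$\eta T_\varepsilon=\Delta L_h^{1/2}\varepsilon^{-3/2}\ge\eta^{-2}\ge1.$$
By the choice of parameters,
$$\frac\Delta{\gamma T_\varepsilon}=L\gamma\eta=\frac{L_h\gamma^2}{\eta^2}=\varepsilon.$$
Since $\|\nabla f(x^0)\|\le\sqrt{2L\Delta}$,
$$\frac{\|\nabla f(x^0)\|}{\eta T}\le\varepsilon\sqrt{\frac{2L\varepsilon}{\Delta L_h}}\le\sqrt2\,\varepsilon.$$
Also $Ge^{-T}\le\varepsilon$. It remains to ensure $\zeta=\mathcal O(\varepsilon)$.

If $\sigma_g=0$, use exact gradients. Otherwise take $B_0=\lceil\sigma_g^2/(n\varepsilon^2)\rceil$, and choose the remaining parameters as follows.

- For IGT, take $\kappa=\eta$ and $B=\lceil\eta\sigma_g^2/(n\varepsilon^2)\rceil$.
- For MVR and RHM, take $\kappa=\min\{1,\sigma_c\gamma/\sigma_g\}$ and $B=\lceil\sigma_c\gamma\sigma_g/(n\varepsilon^2)\rceil$. If $\sigma_c=0$, the corrections are exact and no gradient averaging is needed after initialization; take $\kappa=0$ and $B=1$, so that $e^t=e^0$.

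Lemma 3 gives $\zeta\le2\varepsilon$. The sample bounds follow from $\mathcal O(B_0+TB)$, using $\gamma T_\varepsilon=\Delta/\varepsilon$ and $\eta T_\varepsilon=\Delta L_h^{1/2}\varepsilon^{-3/2}\ge1$. ∎

## D Proof of Theorem 5

We combine the gated links of Carmon et al. (2020) with quadratic blocks; Zhou (2026) uses block chains for the single-machine bound. The split between clients follows Arjevani and Shamir (2015), and the use of shared compressor randomness follows Huang et al. (2022). The argument below is self-contained.

### D.1 The hard functions

Fix a nondecreasing $C^\infty$ function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\Phi(y)=\int_{-\infty}^y\phi(t+2)\phi(3-t)\,dt,\qquad\Upsilon(o,y)=\int_y^\infty\phi(-t)\,dt-\phi(o)\Phi(y).$$
We have $0\le\Phi\le5$, and $\Phi'=1$ on $[-1,2]$. The following properties are immediate.

1. $\Upsilon\ge-5$ and $\Upsilon(o,0)\le0$.
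2. Both partial derivatives of $\Upsilon$ are nonpositive. Moreover, $\partial_y\Upsilon(o,y)\le-1$ when $o\ge1$ and $y\le2$.
3. The derivatives of orders one to three are bounded, and they all vanish at $(0,0)$.

Let $J\ge1$, and let $K\ge2$ be even. The variable $x$ has $J$ blocks, each with coordinates $x_{j,1},\dots,x_{j,3K}$. Define the input and output of block $j$ by
$$I_j=K^{-1/2}\sum_{k\le K}x_{j,k},\qquad O_j=K^{-1/2}\sum_{k>2K}x_{j,k},$$
and put $O_0=1$. Set
$$H(x)=\sum_{j=1}^J\Upsilon(O_{j-1},I_j),\qquad Q(x)=\frac\lambda2\sum_{j=1}^J\sum_{k=1}^{3K-1}(x_{j,k+1}-x_{j,k})^2.$$

The functionals $I_j,O_j$ with $j\ge1$ are orthonormal, and different terms of $H$ use different functionals. Hence there is an absolute constant $C_0$ with three properties: $\|\nabla^2H\|\le C_0$, the Hessian of $H$ is $C_0$-Lipschitz, and the gradient of $H$ on any one block has norm at most $C_0$. Take $\lambda=4(C_0+1)K^2$.

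Write $Q=Q_{\rm odd}+Q_{\rm even}$ according to the parity of $k$. Let $n_1=\lfloor n/2\rfloor$.

- Give $n_1$ clients the function $F_i=H+\frac n{n_1}Q_{\rm odd}$.
- Give the other clients $F_i=H+\frac n{n-n_1}Q_{\rm even}$.

The average is $F=H+Q$, and $F(0)-\inf F\le5J$. Each $F_i$ has a $C_0$-Lipschitz Hessian, and $\|\nabla^2F_i\|\le C_0+6\lambda\le C_1K^2$ for an absolute constant $C_1$. Also $\|\nabla F_i(0)\|=1$.

### D.2 The gradient is large until the last block

**Lemma 4.** *If $O_J<1$, then $\|\nabla F(x)\|\ge1/2$.*

*Proof.* Let $j\ge1$ be the first index with $O_j<1$, so that $O_{j-1}\ge1$. Suppose $\|\nabla F(x)\|<1/2$. Then the gradient of $Q$ on block $j$ has norm at most $C_0+1$.

The sum of its first $k$ entries is $\lambda(x_{j,k}-x_{j,k+1})$. By the Cauchy–Schwarz inequality,
$$|x_{j,k+1}-x_{j,k}|\le\sqrt{3K}\,(C_0+1)/\lambda.$$
Pairing coordinate $k$ with coordinate $k+2K$ gives
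$$|I_j-O_j|\le\sqrt K\cdot2K\cdot\sqrt{3K}\,(C_0+1)/\lambda\le1.$$
Thus $I_j<2$.

Now differentiate $F$ along the unit vector that equals $(3K)^{-1/2}$ on block $j$ and zero elsewhere. The quadratic $Q$ contributes zero. By property 2, $H$ contributes at most $-1/\sqrt3$. This contradicts $\|\nabla F(x)\|<1/2$. ∎

### D.3 Progress requires successful rounds

In each uplink round, toss one fresh coin that succeeds with probability $\alpha$. On success all compressors return their inputs, and otherwise they all return zero. This satisfies Assumption 1. The downlink is exact.

Order the coordinates lexicographically. Consider the prefixes ending at $(j,k)$, for $1\le j\le J$ and $K\le k<2K$. List them as
$$P_1\subset P_2\subset\dots\subset P_{JK}.$$
Call a prefix *closed* for a client if its queries supported in that prefix have answers supported in that prefix.

Suppose $x$ is supported in the prefix ending at $(j,k)$. Then $O_j=0$ and all later blocks vanish. By property 3, the terms of $H$ after the $j$-th have zero gradient and Hessian. The first $j$ terms involve only coordinates in the prefix. So the prefix is closed for every client that does not hold the term $(x_{j,k+1}-x_{j,k})^2$.

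Since $K$ is even, the parity of $k$ alternates along the list. Hence, for each client, one of any two consecutive prefixes is closed.

By induction on $m$, the following holds after $m$ successful rounds, provided $m+2\le JK$:

- the server's known coordinates lie in $P_{m+1}$;
- each client's known coordinates lie in whichever of $P_{m+1}$ and $P_{m+2}$ is closed for it.

Indeed, local queries and broadcasts preserve these inclusions, and a failed round reveals no coordinate. A successful round gives the server only coordinates in $P_{m+2}$.

Thus, if there are at most $JK-2$ successes, the output has $O_J=0$. If the method uses $R$ uplink rounds, the expected number of successes is $\alpha\,\mathbb ER$. If $\mathbb ER\le JK/(4\alpha)$, Markov's inequality bounds the probability of at least $JK-1$ successes by $1/2$. Lemma 4 then gives
$$\mathbb E\|\nabla F(\hat x)\|\ge1/4.\tag{17}$$

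### D.4 Rescaling

Set
$$\ell=\sqrt{8C_0\varepsilon/L_h},\qquad f_i(x)=8\varepsilon\ell\,F_i(x/\ell),\qquad J=\Big\lfloor\frac\Delta{40\varepsilon\ell}\Big\rfloor.$$
Let $K$ be the largest even integer not exceeding $\sqrt{L\ell/(8C_1\varepsilon)}$. For a small enough absolute constant $c$, the condition $\varepsilon\le c\,\varepsilon_0$ ensures $J\ge1$ and $K\ge2$.

The functions $f_i$ satisfy Assumption 2, and $G=8\varepsilon$. By (17), any zero-respecting method with $\mathbb ER\le JK/(4\alpha)$ has $\mathbb E\|\nabla f(\hat x)\|\ge2\varepsilon$. Finally,
$$JK=\Omega\Big(\frac\Delta{\varepsilon\ell}\sqrt{\frac{L\ell}\varepsilon}\Big)=\Omega\big(\Delta L^{1/2}L_h^{1/4}\varepsilon^{-7/4}\big),$$
which proves the theorem. ∎
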